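# NORMALIZATION IS PAID FOR ONCE: NEARLY SHARP NORM-BASED CAPACITY OF GATED PRE-NORMALIZED DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One RMS normalization can multiply the Rademacher complexity of a width-$d$ hidden-state class by order $\sqrt d$. A layerwise analysis of a decoder therefore loses a power of the width at every sublayer. We show that these losses do not compound. Consider decoders built from RMS normalization, softmax attention and gated feedforward layers such as SwiGLU, with capped operator norms and parameters within Euclidean distance $R$ of an arbitrary capped reference. Given floors for the hidden radii, let $\kappa$ be the resulting product of layerwise sensitivities. On inputs obeying the floors, the class has sequential metric entropy $\widetilde O(\kappa^2R^2/\epsilon^2)$, as linear predictors do. Outside $\kappa$, the size of the model enters only logarithmically. The resulting generalization bound checks the floors only on the training sample. A worst-case lower bound matches up to logarithms until it reaches order $d^2$. We also locate a threshold in the total residual amplitude. Below the embedding radius, at fixed accuracy and sensitivity budget, operator caps alone give fat-shattering dimension $\widetilde O(d)$ at any depth. Above it, for a small enough normalization regularizer, an arbitrarily small parameter ball can shatter $\Omega(d^2)$ inputs. Ungated ReLU layers are not covered, and $\kappa$ can be exponential in depth.

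## 1 INTRODUCTION

A norm-based generalization bound should depend on how far training moves the weights, rather than on how many weights there are. Normalization obstructs the usual proofs. Anonymous (2027) showed that a single RMS normalization can inflate the complexity seen by a linear readout by order $\sqrt d$. That paper's generalization inequality is conditional on the complexity of the unnormalized final states, which have themselves passed through every earlier normalizer. Its certificate for a radius floor also fails on all the checkpoints it audits.

We bound the complexity of the whole decoder. Once the normalizing factors, attention weights and gate values are frozen, every hidden state is an affine function of one lifted parameter vector, of length about $R$. The frozen scalars can in turn be recovered from radii of such affine functions. These radii can be predicted online with few mistakes, and the list of mistakes describes the entire forward pass.

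The paper makes three contributions.

1. In §3, we prove the entropy bound $\widetilde O(\kappa^2R^2/\epsilon^2)$ for operator-capped gated decoders around any capped reference, such as a pretrained model. It gives generalization from observed radii, also for dependent tokens.
2. In §3.2, we construct decoders that attain this bound up to logarithms, until it reaches order $d^2$. Their only nonlinearity is normalization.
3. In §4, we show that the amplitude condition of Anonymous (2027) marks a statistical threshold. At fixed accuracy and sensitivity budget, and uniformly over the regularizer, worst-case capacity changes there from nearly linear to at least quadratic in $d$.

| Constraints besides operator caps | Upper bound | Worst-case lower bound, in order |
|---|---|---|
| Radius floors, distance $R\le\sqrt d$ | $\widetilde O(\kappa^2R^2/\epsilon^2)$ | $\min\{\kappa^2R^2/\epsilon^2,\ d^2\}$ |
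| Radius floors, $D$ sublayers | $\widetilde O(\kappa^2Dd/\epsilon^2)$ | $\min\{\kappa^2d/\epsilon^2,\ d^2\}$, at $D=O(\log\kappa)$ |
| Amplitude below the embedding radius; fixed budgets and $\epsilon$ | $\widetilde O(d)$ | $d$ |
| Amplitude above it; any $R>0$; small enough regularizer | — | $d^2$ |

Table 1: Fat-shattering dimension at a sufficiently small margin $\epsilon$.

### 1.1 Related literature

Spectrally normalized bounds use either $(2,1)$ norms (Bartlett et al., 2017) or Frobenius norms with a polynomial width factor (Neyshabur et al., 2018). The transformer bounds of Edelman et al. (2022) and Trauger & Tewari (2024) use mixed norms, which can exceed Frobenius norms by $\sqrt d$ or more. Sakai & Imaizumi (2026) obtain, at fixed depth and up to logarithms, gaps $d^{3/4}/\sqrt m$ under Frobenius caps and $d/\sqrt m$ under operator caps, from $m$ examples. At fixed $\kappa$, our rates are $1/\sqrt m$ and $\sqrt{d/m}$. Their single-head architecture differs from ours and permits general Lipschitz activations. Yang et al. (2026) give nearly tight parametric bounds for hard attention.

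Bounds in Frobenius distance from a nonzero reference, with no polynomial width factor, are known for one hidden layer (Daniely & Granot, 2024; Magen & Shamir, 2023). The latter paper shows that they fail for general Lipschitz maps. For deep feedforward networks, Shamir (2026) proves a size-independent bound with zero reference, quartic in the Frobenius norms and in $1/\epsilon$.

Our proof draws on several earlier ideas. Mistake bounds give covers of linear classes (Zhang, 2002) and small expert classes (Ben-David et al., 2009). Aaronson (2005) describes a quantum state by the corrections made to a predictor. Lemma A.1 is a variant of matrix exponentiated gradient (Tsuda et al., 2005), as used to learn quantum states (Aaronson et al., 2018); small-loss and low-rank refinements appear in Chen & Wang (2020) and Bansal & Liu (2026). Freezing attention to expose linear structure appears in Elhage et al. (2021), and operator-norm control of tensor lifts in Vardi et al. (2022). The new step is a lift that preserves Frobenius distance, combined with a simulation in which the predictor supplies its own gates.

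## 2 SETUP AND THE CAPACITY QUESTION

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. We divide the stream by $\sqrt d$, so RMS radius becomes Euclidean length. For $\nu>0$, put
$$\rho(h)=\sqrt{|h|^2+\nu},\qquad \mathcal N(h)=h/\rho(h).$$

An input $X$ is a sequence of at most $T$ vectors $x_t$ in the unit ball of a space of any finite dimension. With $h^0_t=Ex_t\in\mathbb R^d$ and $u^s_t=\mathcal N(h^s_t)$, the decoder computes
$$h^s_t=h^{s-1}_t+\lambda_sW_s\bigoplus_jV_{s,j}\sum_{t'}a^{s,j}_{tt'}u^{s-1}_{t'},\qquad s=1,\dots,D. \tag{1}$$
Here $\bigoplus$ is concatenation. The output is $f_\theta(X)=Uu^D_t\in\mathbb R^{d_{\rm out}}$ at the last position. Each sublayer has between $1$ and $J$ units $j$, of two kinds.

- A *head* takes $a^{s,j}_{t\cdot}$ to be the softmax, over a fixed nonempty set of visible positions, of the scores $\beta_s\langle Q_{s,j}u^{s-1}_t,\Omega^{s,j}_{tt'}K_{s,j}u^{s-1}_{t'}\rangle$. Queries and keys have dimension at most $d$. The maps $\Omega$ are fixed contractions, such as rotary encodings.
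- A *gated neuron* has single rows $V_{s,j},G_{s,j}$ and takes $a^{s,j}_{tt'}=\mathbf 1\{t'=t\}\,\psi_s(G_{s,j}u^{s-1}_t)$. The function $\psi_s$ is 1-Lipschitz and vanishes at zero.

The scales $\lambda_s>0$, $\beta_s\ge0$ and the functions $\psi_s$ belong to the architecture. Write $V_s,Q_s,K_s,G_s$ for the matrices stacked over units. The parameter $\theta$ lists $E,U$ and all $W_s,V_s,Q_s,K_s,G_s$. It is *admissible* if each of these has operator norm at most one. Other caps are absorbed into the scales. For an admissible reference $\theta^0$ and $R>0$, define
$$\Theta_R=\{\theta\text{ admissible}:|\theta-\theta^0|\le R\},$$
where squared distance is the sum of squared Frobenius distances. Every listed matrix has rank at most $d$, so admissibility implies $|\theta|^2\le(5D+2)d$.

Let $n_s$ count the heads of sublayer $s$, and let $\iota_s\in\{0,1\}$ indicate whether it has neurons. Its *amplitude* and *sensitivity* are
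$$M_s=\lambda_s(\sqrt{n_s}+\iota_s),\qquad \Lambda_s=\lambda_s\big(\sqrt{n_s}(1+2\beta_s)+2\iota_s\big).$$
They bound the size and the Lipschitz constant of the branch on sequences in the unit ball.

A *profile* is a list $c=(c_0,\dots,c_D)$ of positive numbers. We say that $\theta$ *obeys $c$ on $X$* if $\rho(h^s_t)\ge c_s$ for all $s,t$. Define
$$w_s=\frac{\Lambda_s}{c_{s-1}},\quad \omega_s=\frac{w_s}{1+w_s},\quad \Pi_s=\prod_{r=1}^s(1+w_r),\quad \kappa=\max_{0\le s\le D}\frac{\Pi_s}{c_s},\quad \tau=1+\sum_{s=1}^D\omega_s.$$
Note that $\tau\le1+\log\Pi_D$. Put $S=d(D+1)JT^2d_{\rm out}$. The notation $\widetilde O$ hides powers of $\log(2+m+S+\Pi_D+\kappa R/\epsilon)$. The question is whether $\kappa R$ controls capacity, with no further polynomial factor in $S$.

**Remark 2.1 (Scope).** SwiGLU, GeGLU and ReGLU are covered by rescaling the gate. Learned gains are absorbed into the following matrices. Bias-free LayerNorm is covered by centering the outputs of $E$ and $W_s$.

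An ungated branch $W\sigma(Vu)$ is covered if $\sigma(0)=0$, $|\sigma'(0)|\le1$ and $|\sigma''|\le2$, as for GELU. Indeed $\sigma(y)=\sigma'(0)y+y\psi(y)$, where $\psi(y)=\int_0^1(\sigma'(ry)-\sigma'(0))\,dr$ is 1-Lipschitz. A head that sees only its own position supplies the linear term. Use output matrix $[\sigma'(0)W,\ W]/\sqrt2$, two stacked copies of $V/\sqrt2$, gate matrix $V$, and twice the original $\lambda$.

## 3 THE CAPACITY OF THE WHOLE DECODER

The *clipped decoder* replaces $\mathcal N$ at stage $s$ by $\mathcal N_s(h)=h/\max\{\rho(h),c_s\}$. Bars denote its states and outputs. If either decoder obeys $c$ on $X$, the two runs coincide, by induction on $s$. Define the *record*
$$\operatorname{rec}_\theta(X)=\Big(\bar f_\theta(X),\ \big(\rho(\bar h^s_t)/c_s\big)_{s,t}\Big).$$
A *causal predictor* maps each sequence $(X_1,\dots,X_i)$ to an estimated record for $X_i$.

**Theorem 3.1 (Entropy from Euclidean distance).** *Fix an architecture, an admissible reference, a profile, $R,\epsilon>0$ and $m\ge1$. Put $\mathcal C=128\tau^2\kappa R$. There is a set $\mathcal G$ of causal predictors with*
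$$\log|\mathcal G|\le\frac{\mathcal C^2}{\epsilon^2}\,\log_+\!\Big(\frac{d\,\mathcal C^2}{\epsilon^2}\Big)\log(17mS) \tag{2}$$
*and the following property. For every $\theta\in\Theta_R$ and all $X_1,\dots,X_m$, some $g\in\mathcal G$ satisfies*
$$\|g(X_1,\dots,X_i)-\operatorname{rec}_\theta(X_i)\|_\infty\le\epsilon\qquad\text{for all }i\le m.$$

*Proof.* See Appendices A.1–A.3. □

For scalar outputs, inputs are *$\epsilon$-shattered* if every sign pattern is realized with margin $\epsilon$ about fixed thresholds. Let $\operatorname{fat}_\epsilon(R,c)$ be the largest number of inputs $\epsilon$-shattered by members of $\Theta_R$ that obey $c$ on those inputs.

**Corollary 3.2 (Shattering).** *For $D\ge1$, $\operatorname{fat}_\epsilon(R,c)=\widetilde O\big(\kappa^2\min\{R^2,Dd\}/\epsilon^2\big)$.*

*Proof.* At accuracy $\epsilon/2$, different patterns need different predictors. Hence $m\log2\le\log|\mathcal G|$ for $m$ shattered inputs. Solve for $m$, and note that admissible parameters are at distance at most $2\sqrt{(5D+2)d}$ from each other. □

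### 3.1 Generalization from observed radii

**Corollary 3.3 (No population floor is needed).** *Fix a profile $c$. Let the loss $\ell(y,\cdot)$ take values in $[0,1]$ and be $L_\ell$-Lipschitz in $\|\cdot\|_\infty$. Let $(X_i,Y_i)_{i\le m}$ be any random sequence, and let $\mathbb E_i$ condition on the first $i-1$ pairs. Define*
$$\mathcal E=\sup_{\theta\in\Theta_R}\frac1m\sum_{i=1}^m\Big[\mathbb E_i\ell(Y_i,f_\theta(X_i))-\ell(Y_i,f_\theta(X_i))-\mathbf 1\{\theta\text{ violates }c\text{ on }X_i\}\Big].$$
*For a universal constant $C$,*
$$\mathbb E\,\mathcal E\le C(L_\ell+\tau)\,\tau^2\log^2(17mS)\,\frac{\kappa R}{\sqrt m}. \tag{3}$$
*For i.i.d. data, with probability at least $1-\delta$, $\mathcal E$ is at most the right side of (3) plus $\sqrt{\log(1/\delta)/(2m)}$.*

*Proof.* See Appendix A.4. □

The corollary concerns the original, unclipped decoder. For next-token prediction, $m$ may count the tokens of one document, with $\mathbb E_i$ averaging over the next token given its prefix. For i.i.d. data, a union bound allows $c$ to be chosen after training from a countable family.

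Growing radii reduce the dependence on depth. If $c_s=a(s+1)$ and $\Lambda_s\le\Lambda$, then $\kappa\le(eD)^{\Lambda/a}/a$.

### 3.2 A matching construction

A *linear sublayer* has one head, $\beta=0$ and context length one. With $V=I$, it computes $h\mapsto h+\lambda W\mathcal N(h)$. Its amplitude and sensitivity both equal $\lambda$.

**Theorem 3.4 (Sharpness).** *There are universal constants $c_*,\epsilon_0>0$ with the following property. Let $d\ge5$, $0<\nu\le1$, $R>0$, $0<\epsilon\le\epsilon_0$, and let $p\ge0$ be an integer. Some architecture with $p+2$ linear sublayers, some reference and some profile satisfy $2^p\le\kappa\le6\cdot2^p$ and*
$$\operatorname{fat}_\epsilon(R,c)\ge\Big\lfloor c_*\min\Big\{\frac{\kappa^2\min\{R^2,d\}}{\epsilon^2},\ d^2\Big\}\Big\rfloor .$$
*The inputs have unit norm, $E=I$, every $\lambda_s\le2$, and only $W_1$ varies.*

*Proof sketch.* The first sublayer writes a label into the radius. The second converts the radius into a coordinate, and the remaining sublayers amplify that coordinate. The full proof is in Appendix B. □

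Here $D=O(\log\kappa)$, so the bound matches Corollary 3.2 up to logarithms until it reaches order $d^2$. If each denominator $\rho(h^s)$ were replaced by the constant $c_s$, this architecture would compute a linear functional of norm at most $\kappa$. It could then shatter at most $\kappa^2/\epsilon^2$ inputs. Under operator caps alone, all its normalizers together thus cost a single factor $d$, up to logarithms.

## 4 THE AMPLITUDE BUDGET AS A STATISTICAL THRESHOLD

Anonymous (2027) certifies a radius floor when the total amplitude is smaller than the embedding radius. We show that this condition is the boundary for capacity bounds that use only the two budgets and are uniform in $\nu$.

**Theorem 4.1 (Amplitude threshold).** *Take scalar outputs and inputs with $|x_t|=1$, and hold $E=I$ fixed. Let $d\ge5$, $R>0$ and $0<\epsilon\le\epsilon_0$.*

*(a) Suppose $\sum_sM_s\le A<1$ and $\sum_s\Lambda_s\le B$. For every depth, every $\nu$ and every admissible reference, the number of inputs $\epsilon$-shattered by $\Theta_R$ is at most*
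$$C_{A,B}\min\{R^2/\epsilon^2,\ d/\epsilon^4\}\log^3(2S/\epsilon).$$

*(b) Suppose $0<A<1$ and $\nu\le1$. For one linear sublayer of amplitude $A$ and a suitable reference, $\Theta_R$ shatters $\lfloor\min\{R^2,d/6\}\rfloor$ inputs at margin $A/150$.*

*(c) Suppose $A>1$, and put $p=\lceil\log_2(d/\min\{R,\sqrt d\})\rceil$. If $\nu<1$ and $\sqrt\nu\le(A-1)/(2p+4)$, there are $p+3$ linear sublayers with $\sum_sM_s=\sum_s\Lambda_s\le A$, and a reference, for which $\Theta_R$ $\epsilon$-shatters $\lfloor c_*d^2\rfloor$ inputs.*

*Proof.* See Appendix C. □

**Remark 4.2 (Complete norm balls).** In (b), let $W$ range over the complete ball $\{\|W\|\le1,\ \|W\|_F\le R\}$, with $R\ge1$ and $d\ge6$. On the $m$ shattered inputs, the raw states are images of the inputs under a linear map of norm at most two. Their single-sign complexity $m^{-1}\mathbb E\sup_W|\sum_i\varepsilon_ih_i|$ is therefore at most $2/\sqrt m$. After normalization it is at least $A/150$. The distortion is $\Omega(A\min\{R,\sqrt d\})$. This supplies the complete-ball lower bound asked for in the first open problem of Anonymous (2027).

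## 5 DISCUSSION AND LIMITATIONS

The bounds add no polynomial size factor to $\kappa R$, but $\kappa$ is a worst-case product. Each sensitivity contains $\sqrt{n_s}$. When caps are stated for tokens of Euclidean length $\sqrt d$, conversion to our units also puts powers of $d$ into $\beta_s$ and the feedforward $\lambda_s$, as in the certificates of Anonymous (2027). We do not claim a numerically useful bound for trained checkpoints. Theorem 3.4 shows that $\kappa$ cannot be improved for all architectures at once, not that every architecture attains it. The proof needs Lipschitz gates and does not cover ungated ReLU layers.

**Open problems.** (i) Can measured Jacobian norms replace $\kappa$? (ii) Can $\epsilon^{-4}$ in Theorem 4.1(a) be reduced to $\epsilon^{-2}$? (iii) What is the capacity at the critical amplitude $A=1$?

## AI USE STATEMENT

The results and text were produced by an AI system. The paper contains no experiments.

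## A PROOFS OF THE UPPER BOUNDS

### A.1 Predicting radii

Let $z$ be an unknown vector in a finite-dimensional Euclidean space. A *scalar query* $(b,L)$ asks for the real number $b+Lz$. A *radius query* $(b,L)$ asks for $|b+Lz|$, where $L$ is linear with values in $\mathbb R^k$ and $k\le d$. A *responder* answers successive queries deterministically, without access to $z$.

**Lemma A.1 (Few responders suffice).** *Let $Z,\xi>0$, $N\ge1$ and $n=32Z^2\xi^{-2}\log_+(32dZ^2\xi^{-2})$. There is a family of at most $(4N+1)^n$ responders with the following property. For every $|z|\le Z$ and every deterministic adaptive strategy asking at most $N$ queries, some responder answers each query with error at most $\xi\|L\|$.*

*Proof.* Put $z'=(Z,z)$ and $\eta=\xi/2$. A *basic query* asks for $r=|L'z'|$, where $\|L'\|\le1$ and $L'$ has rank at most $d$.

*Reduction to basic queries.* Queries with $L=0$ are answered exactly. Rescale the others so that $\|L\|=1$. For any real-valued $L$ of norm at most one,
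$$Lz=\sqrt2\,\big|(Z+Lz)/\sqrt2\big|-Z,$$
which is one basic query. For a radius query, write $b=|b|v$ with $|v|=1$. Then
$$|b+Lz|^2=(|b|+v^\top Lz)^2+|(I-vv^\top)Lz|^2.$$
So at most two basic queries, each answered within $\eta$, give an answer within $\sqrt3\eta\le\xi$.

*The predictor.* Put $\alpha=\eta^2/(4d)$. Maintain a symmetric matrix $\Sigma$, initially zero. For a basic query, let $H=L'^\top L'$ and predict $\hat r=(\alpha\operatorname{tr}(e^\Sigma H))^{1/2}$. A *correction* replaces $\Sigma$ by $\Sigma+xH$, where
$$x=\frac{\eta}{\hat r+\eta}\quad\text{(upward)},\qquad x=-\frac{\eta}{\max\{\hat r,\eta\}}\quad\text{(downward)}.$$
An upward correction is *justified* if $r>\hat r+\eta$, and a downward one if $r<\hat r-\eta$.

Consider the potential $\Psi=\alpha\operatorname{tr}(e^\Sigma-I)-\langle z',\Sigma z'\rangle$, initially zero. Since $0\preceq H\preceq I$, convexity gives $e^{xH}\preceq I+(e^x-1)H$. The Golden–Thompson inequality $\operatorname{tr}e^{\Sigma+xH}\le\operatorname{tr}(e^\Sigma e^{xH})$ then bounds the change in $\Psi$ by
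$$(e^x-1)\hat r^2-xr^2.$$

For a justified upward correction, use $e^x-1\le x+x^2$, $x\hat r\le\eta$ and $r^2-\hat r^2\ge\eta(2\hat r+\eta)$. The change is at most $-x\eta(\hat r+\eta)=-\eta^2$.

For a justified downward correction, $x=-\eta/\hat r$. Use $e^x-1\le x+x^2/2$ and $\hat r^2-r^2\ge\eta\hat r$. The change is at most $-\eta^2/2$.

After $k$ justified corrections, $\Sigma$ has rank at most $kd$. With $\mu=\max\{\lambda_{\max}(\Sigma),0\}$, we get
$$-\frac{k\eta^2}2\ge\Psi\ge\alpha(e^\mu-1)-2Z^2\mu-\alpha kd\ge-2Z^2\log_+\frac{2Z^2}\alpha-\frac{k\eta^2}4 .$$
The last step minimizes over $\mu\ge0$. Hence $k\le n$.

*Counting.* A responder is specified by a list of $\lfloor n\rfloor$ entries. Each is blank or names one of at most $2N$ basic queries and a direction. The responder makes the listed corrections for a query, in order, before answering it. Given $z$ and the strategy, correct at each basic query until $|\hat r-r|\le\eta$. All these corrections are justified, so they fit into such a list. □

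### A.2 Lifting a decoder with frozen gates

Fix an input and arbitrary numbers $q^s_t$ and $a^{s,j}_{tt'}$, called *gates*. The *frozen run* $\tilde h$ follows (1) with these values of $a$ and with $\tilde u^s_t=q^s_t\tilde h^s_t$. The gates used by sublayer $s$ are *tame* if, for every $t$,
$$0\le q^{s-1}_t\le1/c_{s-1},\qquad \lambda_s^2\sum_j\Big(\sum_{t'}|a^{s,j}_{tt'}|\Big)^2\le\Lambda_s^2. \tag{4}$$
The *probes* of stage $s<D$ are the identity and the matrices $Q_{s+1,j},K_{s+1,j},G_{s+1,j}$. Those of stage $D$ are the identity and the rows of $U$.

**Lemma A.2 (A short lifted parameter).** *There is a map $\theta\mapsto z_\theta$ from $\Theta_R$ to a finite-dimensional Euclidean space, with $|z_\theta|^2\le8\tau^2R^2$, such that every probe $P$ of stage $s$ satisfies*
$$P\tilde h^s_t=b+Lz_\theta.$$
*The pair $(b,L)$ is computable from $\theta^0$, the input and the gates of the first $s$ sublayers, without knowing $\theta$. If those gates are tame, then $\|L\|\le2\Pi_s$.*

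*Proof.* Put $\Gamma_0=\Xi_0=E$ and $\phi^0_t=x_t$. Define
$$\Xi_s=\sqrt{w_s}\,W_s\operatorname{diag}_j(V_{s,j}\Gamma_{s-1}),\qquad \Gamma_s=[\Gamma_{s-1},\ \Xi_s],$$
$$\phi^s_t=\phi^{s-1}_t\oplus\frac{\lambda_s}{\sqrt{w_s}}\bigoplus_j\sum_{t'}a^{s,j}_{tt'}q^{s-1}_{t'}\phi^{s-1}_{t'}.$$
The operators depend only on $\theta$. The features $\phi$ depend only on the input and the gates. Induction gives $\tilde h^s_t=\Gamma_s\phi^s_t$ and $\|\Gamma_s\|^2\le\Pi_s$. Under (4), step $s$ multiplies $\max_t|\phi_t|^2$ by at most $1+\Lambda_s^2/(w_sc_{s-1}^2)=1+w_s$. Thus $|\phi^s_t|^2\le\Pi_s$.

Let $\Delta$ denote a value at $\theta$ minus its value at $\theta^0$. Put $r_0=\|\Delta E\|_F$ and $r_s=\|\Delta W_s\|_F+\|\Delta V_s\|_F$, so that $\sum_sr_s^2\le2R^2$. Put also $\delta_s=\|\Delta\Gamma_s\|_F/\sqrt{\Pi_s}$.

The number of units drops out because of the identity
$$\|\operatorname{diag}_j(V_jY)\|_F=\|VY\|_F,$$
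valid for any stacked matrix $V$ and any matrix $Y$. Changing $W_s$, $V_s$ and $\Gamma_{s-1}$ one at a time therefore gives
$$\|\Delta\Xi_s\|_F^2/\Pi_s\le\omega_s(\delta_{s-1}+r_s)^2. \tag{5}$$
It follows that
$$\delta_s^2\le(1-\omega_s)\delta_{s-1}^2+\omega_s(\delta_{s-1}+r_s)^2\le(\delta_{s-1}+\sqrt{\omega_s}\,r_s)^2.$$
Since $\delta_0=r_0$, Cauchy–Schwarz yields $\delta_s\le\sqrt{2\tau}R$. So (5) is at most $8\tau\omega_sR^2$.

Let $z_\theta$ list the matrices $\Delta\Xi_s/\sqrt{\Pi_s}$ for $0\le s\le D$, together with $(\Delta P)\Gamma_s/\sqrt{\Pi_s}$ for every probe $P$ of every stage $s$. In the Frobenius norm,
$$|z_\theta|^2\le R^2+8\tau(\tau-1)R^2+R^2\le8\tau^2R^2.$$
Finally, with superscript $0$ denoting reference values,
$$P\tilde h^s_t=P^0\Gamma^0_s\phi^s_t+P^0(\Delta\Gamma_s)\phi^s_t+(\Delta P)\Gamma_s\phi^s_t.$$
The first term is $b$. Since $\Delta\Gamma_s=[\Delta\Xi_0,\dots,\Delta\Xi_s]$ and $\Pi_r\le\Pi_s$ for $r\le s$, each other term is a known linear function of $z_\theta$ with norm at most $\sqrt{\Pi_s}\,|\phi^s_t|$. For tame gates this is at most $\Pi_s$. □

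### A.3 Proof of Theorem 3.1

We use two elementary facts; see also Anonymous (2027, Lemmas A.1 and B.1). First, $\mathcal N_s$ is $1/c_s$-Lipschitz. It is the first component of the projection of $(h,\sqrt\nu)/c_s$ onto the unit ball. Second, softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. The $\ell_1$ norm of its derivative in direction $v$ is a mean absolute deviation of the entries of $v$, which is at most $\|v\|_\infty$.

Put $\xi=\epsilon/(4\tau\kappa)$ and $\zeta_s=\xi\Pi_s/c_s$. Apply Lemma A.1 with $Z^2=8\tau^2R^2$, tolerance $\xi/2$ and $N=4mS$. Its exponent is $n=\mathcal C^2\epsilon^{-2}\log_+(d\mathcal C^2\epsilon^{-2})$, so the number of responders satisfies (2).

*The simulation.* Each responder defines a causal predictor, which processes the inputs in order. For each input it chooses gates as follows, for $s=0,\dots,D$. Lemma A.2 lets it pose every query without knowing $\theta$.

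1. Query $|\tilde h^s_t|$. From the answer $\hat r$, form $\hat\rho=\sqrt{(\hat r+\xi\Pi_s)^2+\nu}$. Report $\hat\rho/c_s$ and set $q^s_t=1/\max\{\hat\rho,c_s\}$.
2. For each head of sublayer $s+1$, query the two radii $\frac12|Q\tilde u^s_t\pm\Omega K\tilde u^s_{t'}|$. Clip the answers to $[0,1]$. Use $\beta_{s+1}$ times the difference of their squares as the score, and let the gates be the softmax of these scores.
3. For each neuron of sublayer $s+1$, query $G_{s+1,j}\tilde u^s_t$. From the answer $\hat y$, form $y=\operatorname{sign}(\hat y)(|\hat y|-\zeta_s)_+$. Use the gate $\psi_{s+1}(y)$.

At $s=D$, replace steps 2 and 3 by querying and reporting the coordinates of $U\tilde u^D_t$ at the last position. Each input needs at most $(D+1)T+2DJT^2+d_{\rm out}\le4S$ queries.

Now fix $\theta$ and the inputs. Take the responder that Lemma A.1 provides for $z_\theta$ and this strategy.

*Tameness.* Suppose the gates of the first $s$ sublayers are tame. Step 1 then has error at most $\xi\Pi_s$. Since $q^s_t\le1/c_s$, the other queries of stage $s$ have error at most $\zeta_s$. Consequently
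$$0\le\hat\rho-\rho(\tilde h^s_t)\le2\xi\Pi_s,\qquad |\tilde u^s_t|\le1,\qquad |\tilde u^s_t-\mathcal N_s(\tilde h^s_t)|\le2\zeta_s.$$
In step 3, $y$ is within $2\zeta_s$ of $G_{s+1,j}\tilde u^s_t$ and is no larger in absolute value. The squared neuron gates therefore sum to at most one. Each head contributes one to the sum in (4). So the gates of sublayer $s+1$ are tame, and by induction all gates are tame.

*Accuracy.* Let $e_s=\max_t|\tilde h^s_t-\bar h^s_t|$ and $e_s'=e_s/c_s+2\zeta_s$. Then $|\tilde u^s_t-\bar u^s_t|\le e_s'$.

By polarization, each simulated score is within $\beta_{s+1}(4\zeta_s+2e_s')$ of the score in the clipped decoder. Each head output therefore has error at most
$$e_s'+\beta_{s+1}(4\zeta_s+2e_s')\le(1+2\beta_{s+1})(e_s'+2\zeta_s).$$
Let $\tilde a,\bar a$ be the two vectors of neuron gates at a position, and let $V$ stack the neuron rows of $V_{s+1}$. Then
$$|\tilde a\odot V\tilde u-\bar a\odot V\bar u|\le\|\tilde a-\bar a\|_\infty+\|\bar a\|_\infty e_s'\le(2\zeta_s+e_s')+e_s'.$$
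The whole branch thus has error at most
$$\Lambda_{s+1}(e_s'+2\zeta_s)=w_{s+1}(e_s+4\xi\Pi_s). \tag{6}$$
Hence $e_{s+1}/\Pi_{s+1}\le e_s/\Pi_s+4\xi\omega_{s+1}$. As $e_0=0$, we obtain $e_s\le4\xi(\tau-1)\Pi_s$.

Every number reported at stage $s$ has error at most $e_s/c_s+3\zeta_s\le4\tau\xi\kappa=\epsilon$. □

### A.4 Proof of Corollary 3.3

We build the radius condition into the loss, as in the augmentation method of Wei & Ma (2019). Put $c'=c/(1+1/\tau)$. The quantities for this profile satisfy $1+w_s'=(1+w_s)(1+\omega_s/\tau)$. Hence $\Pi_s'\le e\Pi_s$, $\kappa'\le2e\kappa$ and $\tau'\le2\tau$.

Let $\chi$ equal one on $(-\infty,1]$, equal zero on $[1+1/\tau,\infty)$, and be linear between. Using the decoder clipped at $c'$, set
$$\ell_\theta^+(X,y)=\max\Big\{\ell(y,\bar f_\theta(X)),\ \chi\big(\min_{s,t}\rho(\bar h^s_t)/c_s'\big)\Big\}.$$
If the second term is below one, no clipping occurs. If $\theta$ obeys $c$ on $X$, the second term vanishes. Therefore
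$$\ell(y,f_\theta(X))\le\ell^+_\theta(X,y)\le\ell(y,f_\theta(X))+\mathbf 1\{\theta\text{ violates }c\text{ on }X\},$$
and $\mathcal E\le\mathcal E^+:=\sup_\theta m^{-1}\sum_i[\mathbb E_i\ell_\theta^+(X_i,Y_i)-\ell_\theta^+(X_i,Y_i)]$.

For a $[0,1]$-valued class and $0<\alpha<1$, sequential symmetrization and chaining (Rakhlin et al., 2015) give
$$\mathbb E\,\mathcal E^+\le8\alpha+\frac{24}{\sqrt m}\int_\alpha^1\sqrt{\log N(\epsilon)}\,d\epsilon.$$
Here $N(\epsilon)$ is the largest sequential $\ell_\infty$ covering number over binary trees of depth $m$. A cover is a set of real-valued trees that approximates each function along each path, with the choice of tree allowed to depend on both.

Causal predictors evaluated along the paths form such a cover. The function $\ell_\theta^+$ is an $(L_\ell+\tau)$-Lipschitz function of the record. So $\log N(\epsilon)$ obeys (2) with $\mathcal C$ replaced by $\mathcal C'=1024e(L_\ell+\tau)\tau^2\kappa R$.

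Take $\alpha=\mathcal C'/\sqrt m$; if $\alpha\ge1$, the claim is trivial. The integrand vanishes beyond $\sqrt d\,\mathcal C'$ and is at most $\mathcal C'\epsilon^{-1}\log(17mS)$ for $\epsilon\ge\alpha$. Integration gives (3). For i.i.d. data, apply McDiarmid's inequality to $\mathcal E^+$, whose bounded differences are $1/m$. □

## B PROOF OF THEOREM 3.4

*Storing signs.* For a universal $C_0\ge1$, at least half of all $k\times k$ sign matrices have norm at most $C_0\sqrt k$ (Vershynin, 2018, Theorem 4.4.5). By the Sauer–Shelah lemma, these matrices realize every pattern on some set of $\lfloor k^2/2\rfloor$ entries. For $k=1$, both signs are allowed. In all cases there are at least $k^2/3$ such *free* entries.

Put $\epsilon_0=1/(800C_0)$, $\gamma=400\epsilon2^{-p}$ and $d'=\lfloor(d-3)/2\rfloor\ge d/6$. Assume for now that $R\ge\gamma$, and define the positive integers
$$k=\lfloor\min\{d',(C_0\gamma)^{-2},R/\gamma\}\rfloor,\qquad n=\lfloor\min\{d'/k,\ R^2/(k\gamma)^2\}\rfloor.$$
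Choose orthonormal vectors $e_0,e_1,e_2$ and $v_a,v_a'$ for $a\le nk$. Divide the indices into $n$ blocks of size $k$, and give each block a sign matrix $\sigma$ of norm at most $C_0\sqrt k$. Set
$$W_1=\gamma\sum_{a,b\text{ in the same block}}\sigma_{ab}\,v_b'v_a^\top,$$
with reference value zero. Then $\|W_1\|\le1$ and $\|W_1\|_F\le R$. The number of free entries is at least
$$\frac{nk^2}3\ge\frac1{12}\min\Big\{d'^2,\ \frac{d'}{(C_0\gamma)^2},\ \frac{R^2}{\gamma^2}\Big\}. \tag{7}$$

*Writing a sign into the radius.* Since $k\gamma^2\le1$, the numbers
$$\rho_\pm^2=1+\nu+(k\gamma^2\pm2\gamma)/9$$
lie in $[7/9,7/3]$. Define
$$\mu=\tfrac16(\rho_-^{-1}+\rho_+^{-1}),\qquad y_0=\tfrac16(\rho_-^{-1}-\rho_+^{-1})=\frac{4\gamma/9}{6\rho_+\rho_-(\rho_++\rho_-)}. \tag{8}$$
Then $\mu^2\le1/7$ and $\gamma/100\le y_0\le\gamma$. For each free entry $(a,b)$, take the unit input
$$x_{ab}=\tfrac13(e_0+v_a+v_b')+\mu e_1+\sqrt{2/3-\mu^2}\,e_2.$$
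Let $E$ and all $V_s$ be the identity, and let $\lambda_1=\sqrt{1+\nu}$. Then $h^1=x_{ab}+W_1v_a/3$, so $\rho(h^1)=\rho_{\sigma_{ab}}$.

*Reading and amplifying it.* Take $\lambda_2=1$ and $W_2=-e_1e_0^\top$. The $e_1$ coordinate becomes $\mu-1/(3\rho_{\sigma_{ab}})=\sigma_{ab}y_0$.

Put $\bar c^2=\rho_-^2-\mu^2\in[40/63,7/3]$. In the remaining $p$ sublayers take $\lambda_s=\bar c$ and $W_s=e_1e_1^\top$. After $j$ of them the coordinate is $\sigma_{ab}y_j$, and $\bar c^2\le\rho(h)^2\le\bar c^2+\gamma+y_j^2$. Since $\bar c^2\ge1/2$ and $y_{j+1}=y_j(1+\bar c/\rho(h))$,
$$2y_j\big(1-\tfrac12(\gamma+y_j^2)\big)\le y_{j+1}\le2y_j.$$
As $2^p\gamma\le1/2$, we have $\sum_{j<p}(\gamma+y_j^2)\le1/2+1/12<1$. Hence $2\epsilon\le2^{p-1}y_0\le y_p\le1/2$. The final value of $\rho$ is below two. With $U=e_1^\top$, we conclude that $\sigma_{ab}f_\theta(x_{ab})\ge\epsilon$.

*The profile.* All these runs obey $c_0=\sqrt{1+\nu}$ and $c_s=\bar c$ for $s\ge1$. Here $w_2=1/\bar c$, and every other $w_s$ equals one. So
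$$\kappa=2^{p+1}(1+1/\bar c)/\bar c\in[2^p,6\cdot2^p].$$
Thus $1/\gamma\ge\kappa/(2400\epsilon)$, and (7) proves the theorem. If $R<\gamma$, use the same reference with $k=1$. Then $\kappa R/\epsilon<2400$, so the claimed bound is zero for small $c_*$. □

## C PROOF OF THEOREM 4.1

**Part (a).** By the reverse triangle inequality, every run obeys the constant profile $c=1-A$. Hence $\kappa\le e^{B/c}/c$ and $\tau\le1+B/c$. We may assume $R\le2\sqrt{(5D+2)d}$. If $m$ inputs are $\epsilon$-shattered, Theorem 3.1 at accuracy $\epsilon/2$ gives
$$m\le C_{A,B}R^2\epsilon^{-2}\log^2(17mS/\epsilon). \tag{9}$$

For the other bound, we apply Maurey's sampling argument to the sublayers. Fix $\theta$ and the $m$ inputs. Put
$$\eta=\epsilon ce^{-4B/c}/4,\qquad k=(2B+1)\eta^{-2}\log(8mT),\qquad \pi_s=\min\{1,k\Lambda_s\}.$$
Keep sublayer $s$ independently with probability $\pi_s$, with indicator $I_s$, and divide its $\lambda_s$ by $\pi_s$. Let $\check h$ be the run of this thinned decoder, clipped at $c$.

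Let $F_s$ be the original branch composed with the clipped normalizer. In the maximum norm over positions, it is bounded by $\Lambda_s$ and is $\Lambda_s/c$-Lipschitz, by the calculation leading to (6) with $\zeta_s=0$. We have
$$\check h^s-h^s=\sum_{r\le s}\frac{I_r}{\pi_r}\big[F_r(\check h^{r-1})-F_r(h^{r-1})\big]+\sum_{r\le s}\Big(\frac{I_r}{\pi_r}-1\Big)F_r(h^{r-1}).$$
At each input and position, the second sum has independent centered terms of norm at most $1/k$. Their second moments sum to at most $B/k$. The Hilbert-space maximal Bernstein inequality (Pinelis, 1994) bounds the probability that some partial sum has norm above $\eta$ by
$$2\exp\Big(-\frac{\eta^2}{2B/k+2\eta/(3k)}\Big)\le\frac1{4mT}.$$
By a union bound and Markov's inequality, there is an outcome in which all these partial sums have norm at most $\eta$, and also
$$\sum_sI_s\le4kB,\qquad \sum_sI_s\Lambda_s/\pi_s\le4B.$$
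The discrete Grönwall inequality gives $|\check h^D_t-h^D_t|\le\eta e^{4B/c}$. The outputs therefore differ by at most $\epsilon/4$.

There are at most $(D+1)^{4kB}$ retained sets satisfying the last display. Each defines an architecture with $\kappa\le e^{4B/c}/c$ and $\tau\le1+4B/c$. Its admissible parameters lie within distance $\sqrt{(20kB+2)d}$ of zero. Apply Theorem 3.1 to each at accuracy $\epsilon/4$. The union is an $\epsilon/2$-cover of the original outputs, so
$$m\le C_{A,B}\,d\,\epsilon^{-4}\log^3(17mS/\epsilon). \tag{10}$$
Inequality (10) forces $m$ to be at most polynomial in $S/\epsilon$. Substituting this back into the logarithms of (9) and (10) proves (a).

**Part (b).** Use the orthonormal vectors of Appendix B. For $a\le\lfloor\min\{R^2,d/6\}\rfloor$, take
$$x_a=\tfrac13(e_0+v_a+v_a')+\sqrt{2/3}\,e_2,\qquad W_1=\sum_a\sigma_av_a'v_a^\top,$$
with reference value zero, $V_1=I$, $\lambda_1=A$ and $U=e_0^\top$. Formula (8) applies with $k=1$ and $\gamma=A/\sqrt{1+\nu}$. The output is $\mu-\sigma_ay_0$, and $y_0\ge\gamma/100\ge A/150$.

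**Part (c).** Take the decoder of Theorem 3.4 with regularizer one and the stated $p$. Since $\kappa\min\{R,\sqrt d\}\ge d$, it shatters $\lfloor c_*d^2\rfloor$ unit inputs. Multiply its coefficients $\lambda_s$ by $\sqrt\nu$. Prepend a linear sublayer with $W=-I$, $V=I$ and $\lambda=(1-\sqrt\nu)\sqrt{1+\nu}\le1$.

With regularizer $\nu$, the new sublayer sends a unit vector $x$ to $\sqrt\nu\,x$. Since $\mathcal N(\sqrt\nu\,h)=h/\sqrt{|h|^2+1}$, every later state is $\sqrt\nu$ times the corresponding state of the original decoder. The outputs are unchanged. Both budgets are at most $1+2(p+2)\sqrt\nu\le A$. □
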